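\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\mean}{\mathbf{E}\,}
\newcommand{\GG}{\mathbb{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Universal Densities Need Not Exist\\ for a Gaussian Spectrum Known\\
up to a Bounded Factor: An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal densities, whose redundancy is sublinear in the sample length, exist
for the stationary ergodic processes that have a finite entropy rate with
respect to a given finite reference measure. This covers the non-deterministic
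ergodic Gaussian processes. We ask how far the result extends to deterministic
ones. Given a non-atomic spectral measure $\nu$, we consider the centered
stationary Gaussian processes with spectral measures $g\nu$, where $\log g$ is
bounded. We show that this class has a universal density if and only if the
normalized diagonal Christoffel-Darboux kernels of $\nu$ are uniformly
integrable. If the prediction error of $\nu$ is subexponential, the criterion
says that the spectral density $f$ is positive almost everywhere, which is
weaker than the Szeg\H{o} condition. In that case, the minimax redundancy rate
over $|g-1|\le\delta\le 1/2$ equals $\delta^2$ times the measure of $\{f=0\}$,
up to absolute constant factors. It follows that the assumption of a finite
entropy rate cannot be relaxed to any superlinear bound on the block entropy,
even for mixing Gaussian processes whose spectral density is known with an
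arbitrarily small relative error. By contrast, band-limited white noise
satisfies the criterion.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

Consider a class of stationary ergodic processes. A measure $R$ is universal
for this class if, for each member $P$, the log-likelihood ratio of $P$ to $R$
grows sublinearly with the sample length. Over a finite alphabet, one measure
serves all stationary ergodic processes \cite{Ryabko84}, although the
convergence can be arbitrarily slow \cite{Shields93}. Over a countably infinite
alphabet, no measure does \cite{Kieffer78,GPM94}.

D\k{e}bowski \cite[Theorem 5]{Debowski23} showed that a finite alphabet can be
replaced by a finite reference measure $\mu$ on a countably generated space. A
mixture over quantization levels, which goes back to Ryabko \cite{Ryabko09},
see \cite{Debowski23b}, is universal for all stationary ergodic processes with
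a finite entropy rate with respect to $\mu$. For a probability measure $\mu$,
this hypothesis reads
\begin{align}
  \label{Linear}
  D(P_n\|M_n)=O(n),
\end{align}
where $M=\mu^{\mathbb{Z}}$, subscript $n$ denotes the law of $n$ consecutive
observations, and $D$ is the Kullback-Leibler divergence. Thus a linear
redundancy of a memoryless reference process can always be improved to a
sublinear one. A leading application \cite[Section 5.2]{Debowski23} concerns
ergodic Gaussian processes whose spectral density $f$ satisfies the Szeg\H{o}
condition $\int\log f>-\infty$, i.e., non-deterministic ones.

Two questions arise. Is the Szeg\H{o} condition needed? Does the reference
process have to be memoryless? We study both in one model. Let $M$ be the
centered Gaussian process with a known non-atomic spectral measure $\nu$. Let
the unknown process $P$ be centered Gaussian with spectral measure $g\nu$,
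where $\log g$ is bounded. Then (\ref{Linear}) holds. If $M$ is
non-deterministic, a universal density exists by \cite{Debowski23}. If $M$ is
deterministic, all these processes have differential entropy rate $-\infty$ and
that theorem does not apply.

The answer is expressed through the orthonormal polynomials $\varphi_k$ of
$\nu$ on the unit circle. Consider the probability measures
\begin{align}
  \label{Eta}
  d\eta_n:=\frac{K_n}{n}\,d\nu,
  \qquad
  K_n(\omega):=\sum_{k=0}^{n-1}|\varphi_k(e^{i\omega})|^2.
\end{align}
Function $K_n$ is the diagonal of the Christoffel-Darboux kernel. Informally,
$\eta_n$ tells at which frequencies the $n$ degrees of freedom of a sample are
located. If a fixed fraction of them keeps moving to sets of ever smaller
$\nu$-measure, then the sample keeps revealing new values of $g$. Our results
are as follows.
\begin{itemize}
\item The above class has a universal density if and only if functions $K_n/n$
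  are uniformly integrable with respect to $\nu$ (Theorem
  \ref{theoCriterion}). The criterion is the same for almost sure convergence,
  convergence in expectation, and convergence in probability. It does not
  change if we require $|g-1|\le\delta$ with an arbitrarily small $\delta>0$.
\item Suppose that the error $\sigma_n$ of predicting $M$ from $n$ past values
  satisfies $\sigma_n^{1/n}\to1$. Then the minimax redundancy rate over
  $|g-1|\le\delta\le1/2$ lies between $10^{-5}\delta^2\zeta$ and
  $8\delta^2\zeta$, where $\zeta$ is the normalized Lebesgue measure of
  $\{f=0\}$ (Theorem \ref{theoSubexp}). For such processes, the boundary of
  universal coding is thus the condition $f>0$ almost everywhere.
\item For any $\psi(n)\to\infty$, universality fails for some class of this
  form that consists of mixing processes with block entropy at least
  $-n\psi(n)$ for large $n$ (Proposition \ref{propSlow}). So the linear growth
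  assumed in \cite{Debowski23} cannot be relaxed.
\end{itemize}

The obstruction differs from that for infinite alphabets
\cite{Kieffer78,GPM94}, where the divergence of a single symbol can already be
infinite. Here one stationary ergodic process approximates all members of the
class with $|g-1|\le\delta$ within $2\delta^2$ nats per symbol, at every sample
length. Deterministic Gaussian processes have been studied mostly with regard
to the decay of $\sigma_n$ for a known spectrum
\cite{Rosenblatt57,BabayanGinovyan22,BKS20}. Measures $\eta_n$ were
investigated by Golinskii and Khrushchev \cite{GK02} and by Simon
\cite{Simon09}. We are not aware of an earlier connection between these
measures and universal coding.

Several of our tools are classical. The upper bound uses a mixture over a
countable dense set of sources, as in \cite{Barron85}. The lower bound uses a
hypercube of perturbations \cite{Assouad83}, repeated at infinitely many scales
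as in \cite{AGK00}, and it holds for almost every source in the manner of
\cite{Rissanen84}. The main difficulty is that $\nu$ is arbitrary, so no
asymptotics of its orthogonal polynomials are available. We get around this
using the relation between the length of a spherical curve and the zeros of a
random function \cite{EdelmanKostlan95}.

The paper proceeds as follows. Section \ref{secPreliminaries} fixes the
setting. Section \ref{secMain} proves the criterion. In Section
\ref{secApplications}, we find the order of the minimax redundancy for a
subexponential prediction error. Section \ref{secExamples} gives examples on
both sides of the boundary, and Section \ref{secConclusion} lists what remains
open.

\section{Preliminaries}
\label{secPreliminaries}

In this section, we introduce the classes of processes, the notions of
universality, and a matrix representation of measures $\eta_n$. Logarithms are
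natural. Symbol $\|A\|$ denotes the Hilbert-Schmidt norm of a matrix, and
$A\le B$ means that $B-A$ is positive semidefinite.

\subsection{General setting}

We identify the unit circle with $[-\pi,\pi]$ and write
$d\ell:=d\omega/2\pi$. By a \emph{spectral measure} we always mean a finite,
non-zero, symmetric, and non-atomic measure $\nu$ on the circle. Let $P^\nu$ be
the law of the real centered Gaussian process $(X_t)_{t\in\mathbb{Z}}$ with
$\mean X_sX_t=\int\cos((s-t)\omega)\,d\nu(\omega)$. This process is stationary
and ergodic, and it is mixing if $\nu\ll\ell$ \cite[Chapter 14]{CFS82}. The
covariance matrix $T_n(\nu)$ of $X_{1:n}:=(X_1,\dots,X_n)$ is positive
definite. We write the Lebesgue decomposition as $d\nu=f\,d\ell+d\nu_s$ and put
\begin{align}
  \zeta(\nu):=\ell(\{f=0\}).
\end{align}

Let $\sigma_n^2$ be the conditional variance of $X_0$ given $X_{-n:-1}$. The
block entropy with respect to the Lebesgue measure $\lambda$ on the real line
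equals
\begin{align}
  h_\lambda(n)=\frac12\log\det(2\pi e\,T_n(\nu))
  =\frac12\sum_{k=0}^{n-1}\log(2\pi e\sigma_k^2).
\end{align}
By the Szeg\H{o} theorem, $\sigma_n^2$ decreases to $\exp\int\log f\,d\ell$
\cite{Simon05}. The process is called deterministic if this limit is zero.

Class $\GG(\nu)$ consists of measures $P^{g\nu}$, where $g$ is an even Borel
function such that $\log g$ is bounded. Class $\GG_\delta(\nu)$ is its subclass
defined by $|g-1|\le\delta$. Throughout the paper, $0<\delta\le1/2$.

\subsection{Universal measures}

Letter $R$ denotes a probability measure on real sequences whose marginals
$R_n$ have Lebesgue densities $R_\lambda(x_{1:n})$. It need not be Gaussian or
stationary. The pointwise redundancy is
\begin{align}
  r_n(P,R):=\log\frac{P_\lambda(X_{1:n})}{R_\lambda(X_{1:n})},
\end{align}
and its expectation under $P$ is $D(P_n\|R_n)$.

\begin{definition}
  Measure $R$ is called strongly universal, universal in expectation, or
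  universal in probability for a class if, for each $P$ in this class,
  $r_n(P,R)/n$ tends to zero $P$-almost surely, in expectation, or in
  probability, respectively. It is called universal if all three conditions
  hold.
\end{definition}
\noindent
\emph{Remark:} For a Gaussian $P$, variable
$-\log P_\lambda(X_{1:n})-h_\lambda(n)$ is distributed as $(\chi^2_n-n)/2$, so
it is $o(n)$ almost surely \cite{CoverPombra89}. Hence universality means that
$[-\log R_\lambda(X_{1:n})-h_\lambda(n)]/n\to0$. If the entropy rate is finite,
this is the notion used in \cite{Debowski23}.

We measure the failure of universality by the minimax redundancy rate
\begin{align}
  \rho_\delta(\nu):=\inf_R\sup_{P\in\GG_\delta(\nu)}
  \limsup_{n\to\infty}\frac{D(P_n\|R_n)}{n}.
\end{align}
Note that the source is fixed before $n$ tends to infinity.

For any Borel set $C\subset\mathbb{R}^n$ and any real $s$, we have
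\begin{align}
  \label{Barron}
  P(r_n(P,R)\le s,\ X_{1:n}\in C)\le e^sR_n(C).
\end{align}
For $C=\mathbb{R}^n$, this is the Barron inequality \cite{Barron85}. It implies
that $\liminf_n r_n/n\ge0$ almost surely and that the negative part of $r_n$
has expectation at most $1$. Hence, by the Fatou lemma, for any
$n_j\to\infty$,
\begin{align}
  \label{Fatou}
  \liminf_{j\to\infty}\frac{r_{n_j}(P,R)}{n_j}\ge c\text{ a.s.}
  \implies
  \liminf_{j\to\infty}\frac{D(P_{n_j}\|R_{n_j})}{n_j}\ge c.
\end{align}

\subsection{Christoffel-Darboux measures}

Measures $\eta_n$ defined in (\ref{Eta}) are symmetric and non-atomic, and each
$K_n$ is continuous and strictly positive.

\begin{definition}[escaping mass]
  The escaping mass of $\nu$ is
  \begin{align}
    \kappa(\nu):=\inf_{\epsilon>0}\,\limsup_{n\to\infty}\,
    \sup\{\eta_n(E):\nu(E)\le\epsilon\}.
  \end{align}
\end{definition}
\noindent
Thus $\kappa(\nu)=0$ if and only if functions $K_n/n$ are uniformly integrable
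with respect to $\nu$. Replacing $E$ by $E\cup(-E)$, we see that it suffices to
consider symmetric sets.

For $t=1,\dots,n$, write $t':=t-(n+1)/2$ and define real vectors
\begin{align}
  u_n(\omega):=(\cos t'\omega+\sin t'\omega)_{t=1}^n,
  \qquad
  w_n(\omega):=T_n(\nu)^{-1/2}u_n(\omega).
\end{align}
The entries of $u_nu_n^\top$ are $\cos((s-t)\omega)+\sin((s'+t')\omega)$. Hence
$T_n(g\nu)=\int g\,u_nu_n^\top d\nu$ for even $g$. For a bounded Borel function
$\phi$ and a Borel set $F$, we put
\begin{align}
  A_n(\phi):=\int\phi\,w_nw_n^\top d\nu,
  \qquad
  A_n(F):=A_n(\mathbf{1}_F).
\end{align}
Map $A_n$ is linear and monotone, with $A_n(1)=I$. Moreover,
\begin{align}
  \label{Whitening}
  T_n(\nu)^{-1/2}X_{1:n}\sim N(0,A_n(g))\text{ under }P^{g\nu}.
\end{align}
This change of variables does not affect likelihood ratios.

Since $\cos x+\sin x=\frac{1-i}{2}e^{ix}+\frac{1+i}{2}e^{-ix}$, for
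$a\in\mathbb{R}^n$ we have
\begin{align}
  \label{Polynomial}
  e^{i(n-1)\omega/2}\langle a,u_n(\omega)\rangle
  =\sum_{t=1}^nb_te^{i(t-1)\omega},
  \qquad
  b_t:=\frac{1-i}{2}a_t+\frac{1+i}{2}a_{n+1-t},
\end{align}
where $|b_t|^2=(a_t^2+a_{n+1-t}^2)/2$. In particular, the coordinates of
$e^{i(n-1)\omega/2}w_n(\omega)$ form an orthonormal basis of the polynomials of
degree less than $n$ in $L^2(\nu)$. The sum that defines $K_n$ does not depend
on the choice of such a basis. Therefore
\begin{align}
  |w_n|^2=K_n,
  \qquad
  \tr A_n(F)=n\,\eta_n(F).
\end{align}

\section{Main results}
\label{secMain}

In this section, we show that the escaping mass decides whether a universal
density exists. We begin with the upper bound, which rests on a comparison of
two members of $\GG(\nu)$.

\begin{lemma}
  \label{lemPair}
  Let $P=P^{g\nu}$ and $Q=P^{\tilde g\nu}$, where $g$ and $\tilde g$ take
  values in $[a,b]\subset(0,\infty)$. Then
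  \begin{align}
    D(P_n\|Q_n)\le\frac{n}{2a^2}\int(g-\tilde g)^2d\eta_n
  \end{align}
  and $r_n(P,Q)-D(P_n\|Q_n)=o(n)$ holds $P$-almost surely.
\end{lemma}
\begin{proof}
  Put $\Sigma:=A_n(g)$, $\tilde\Sigma:=A_n(\tilde g)$, and $\phi:=g-\tilde g$.
  Let $\beta_j\in[a/b,b/a]$ be the eigenvalues of $\tilde\Sigma^{-1}\Sigma$. By
  (\ref{Whitening}) and inequality $\log\beta\ge1-1/\beta$,
  \begin{align}
    2D(P_n\|Q_n)&=\sum_j(\beta_j-1-\log\beta_j)
    \le\sum_j(\beta_j+\beta_j^{-1}-2)
    \nonumber\\
    &=\|\Sigma^{-1/2}A_n(\phi)\tilde\Sigma^{-1/2}\|^2
    \le a^{-2}\|A_n(\phi)\|^2.
  \end{align}
  Since $A_n(1)=I$, we have
  $\int\langle w_n(\omega),w_n(\omega')\rangle^2d\nu(\omega')=K_n(\omega)$.
  Using $2\phi(\omega)\phi(\omega')\le\phi(\omega)^2+\phi(\omega')^2$, we obtain
  \begin{align}
    \|A_n(\phi)\|^2
    =\iint\phi(\omega)\phi(\omega')
    \langle w_n(\omega),w_n(\omega')\rangle^2d\nu(\omega)d\nu(\omega')
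    \le\int\phi^2K_n\,d\nu.
  \end{align}
  This proves the first claim. Next, $r_n(P,Q)-D(P_n\|Q_n)$ is distributed as
  $\frac12\sum_j(\beta_j-1)(\xi_j^2-1)$ with independent standard normal
  $\xi_j$. Its fourth moment is $O(n^2)$, so the second claim follows by the
  Borel-Cantelli lemma.
\end{proof}

\begin{definition}[spectral mixture]
  Let $g_1,g_2,\dots$ enumerate the even step functions with positive rational
  values and jumps at rational multiples of $\pi$. We put
  $R^\nu:=\sum_{i\ge1}2^{-i}P^{g_i\nu}$.
\end{definition}

\begin{theorem}
  \label{theoUpper}
  Let $P=P^{g\nu}$, where $g$ takes values in $[a,b]$ with $0<a<b$. Then
  \begin{align}
    \limsup_{n\to\infty}\frac{r_n(P,R^\nu)}{n}
    \le\frac{(b-a)^2}{2a^2}\,\kappa(\nu)\text{ a.s.},
  \end{align}
  and the same bound holds for $D(P_n\|R^\nu_n)$ in place of $r_n(P,R^\nu)$.
\end{theorem}
\begin{proof}
  Fix $\epsilon>0$. Continuous functions are dense in $L^1(\nu)$, so some $g_i$
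  with values in $[a,b]$ satisfies $\nu(|g-g_i|>\epsilon)\le\epsilon$. Then
  \begin{align}
    \int(g-g_i)^2d\eta_n
    \le\epsilon^2+(b-a)^2\sup\{\eta_n(E):\nu(E)\le\epsilon\}.
  \end{align}
  We also have $r_n(P,R^\nu)\le r_n(P,P^{g_i\nu})+i\log2$. It remains to apply
  Lemma \ref{lemPair} and to let $\epsilon\to0$.
\end{proof}

For the converse, we must show that a set with a large measure $\eta_n$ carries
of order $n$ parameters, each of which has a visible effect on the sample. We
will cut this set into pieces $F$ for which $A_n(F)$ is close to a matrix of
rank at most two.

\begin{definition}
  A symmetric Borel set $F$ is called $n$-coherent if the angle between
  $w_n(\omega)$ and $w_n(\omega')$ is at most $\pi/4$ for all
  $\omega,\omega'\in F\cap(0,\pi)$.
\end{definition}

For an open interval $J\subset(0,\pi)$, let $Z_n(J)$ be the expected number of
zeros in $J$ of function $\omega\mapsto\langle\xi,w_n(\omega)\rangle$, where
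$\xi\sim N(0,I)$. By (\ref{Polynomial}), these are zeros of a non-zero
polynomial of degree less than $n$. Hence, for every $\nu$,
\begin{align}
  \label{Zeros}
  Z_n(J)\le n-1.
\end{align}

\begin{lemma}
  \label{lemCoherent}
  Set $J\cup(-J)$ can be partitioned into at most $1+8Z_n(J)$ sets that are
  $n$-coherent. Each $n$-coherent set $F$ satisfies
  \begin{align}
    \label{Coherent}
    (\tr A_n(F))^2\le8\|A_n(F)\|^2.
  \end{align}
\end{lemma}
\noindent
\emph{Remark:} The first claim is a discrete form of the Crofton formula used
in \cite{EdelmanKostlan95}.
\begin{proof}
  Let $\omega_0$ be the left end of $J$. Given $\omega_i$, let $\omega_{i+1}$
  be the first point of $J$ to its right, if there is one, at which $w_n$ makes
  angle $\pi/8$ with $w_n(\omega_i)$. Variables
  $\langle\xi,w_n(\omega_i)\rangle$ and $\langle\xi,w_n(\omega_{i+1})\rangle$
  have opposite signs with probability $1/8$, and then there is a zero between
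  the two points. So if $\omega_k$ exists then $k/8\le Z_n(J)$. Thus points
  $\omega_i$ cut $J$ into at most $1+8Z_n(J)$ intervals. On each of them, $w_n$
  stays within angle $\pi/8$ of its value at the left end. Joining each
  interval with its reflection gives the partition.

  Now let $F$ be $n$-coherent and let $F^+:=F\cap(0,\pi)$. Since
  $A_n(F)\ge A_n(F^+)\ge0$,
  \begin{align}
    \|A_n(F)\|^2
    \ge\iint_{F^+\times F^+}\langle w_n(\omega),w_n(\omega')\rangle^2
    d\nu(\omega)d\nu(\omega')
    \ge\frac12\left(\int_{F^+}K_n\,d\nu\right)^2.
  \end{align}
  The last integral equals $\frac12\tr A_n(F)$ by symmetry.
\end{proof}

The next lemma bounds the redundancy at a single sample length. The matrices
$A_k$ in it need not commute.

\begin{lemma}
  \label{lemCube}
  Let $A_1,\dots,A_m\ge0$ be $n\times n$ matrices such that $\sum_kA_k\le I$,
  $(\tr A_k)^2\le8\|A_k\|^2$, and $V:=\sum_k\|A_k\|^2>0$. For
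  $\theta\in\{-1,1\}^m$, put $B_\theta:=\sum_k\theta_kA_k$. Let $\Sigma$ be a
  symmetric matrix such that all $\Sigma_\theta:=\Sigma+\delta B_\theta$ satisfy
  $\frac12I\le\Sigma_\theta\le\frac32I$. Draw $\theta$ uniformly and then draw
  $Y$ from the density $p_\theta$ of $N(0,\Sigma_\theta)$. For every
  probability density $q$, we have
  \begin{align}
    \label{Cube}
    \Pr\left(\log\frac{p_\theta(Y)}{q(Y)}\le\frac{\delta^2V}{1000}\right)
    \le\frac{108}{\delta^2V}+\frac{18}{\sqrt V}+e^{-\delta^2V/2000}.
  \end{align}
\end{lemma}
\begin{proof}
  Put $t_k:=\tr A_k$, so that $\sum_kt_k^2\le8V$. Define
  \begin{align}
    L(y)&:=\Big(\sum_k(y^\top A_ky)^2\Big)^{1/4},
    \\
    C_\theta&:=\{y:y^\top B_\theta y\ge\delta V/2,\ L(y)\le3V^{1/4}\}.
  \end{align}
  We will show that $Y\in C_\theta$ is likely, whereas $C_\theta$ has a small
  $q$-measure on average.

  First, let $S:=Y^\top B_\theta Y$ and $G_{kl}:=\tr(A_kA_l)\ge0$. Then
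  \begin{align}
    \mathbf{E}(S|\theta)
    =\sum_k\theta_k\tr(A_k\Sigma)+\delta\sum_{k,l}\theta_k\theta_lG_{kl},
  \end{align}
  so $\mean S=\delta V$. The two sums are uncorrelated. Averaging over $\theta$
  gives $0\le\Sigma\le\frac32I$, whereas $\sum_lG_{kl}\le t_k$ gives
  $\sum_lG_{kl}^2\le t_k^2$. Hence
  \begin{align}
    \var\mathbf{E}(S|\theta)
    \le\frac94\sum_kt_k^2+2\delta^2\sum_kt_k^2\le22V.
  \end{align}
  Moreover,
  $\var(S|\theta)=2\|\Sigma_\theta^{1/2}B_\theta\Sigma_\theta^{1/2}\|^2
  \le\frac92\|B_\theta\|^2$ and $\mean\|B_\theta\|^2=V$. Thus $\var S\le27V$,
  and the Chebyshev inequality yields
  \begin{align}
    \label{StepOne}
    \Pr(S<\delta V/2)\le\frac{108}{\delta^2V}.
  \end{align}

  Second, $L(y)$ is the $4$-norm of the vector $(|A_k^{1/2}y|)_k$. So $L$ is a
  seminorm, and $L(y)^2\le\sum_ky^\top A_ky\le|y|^2$. Hence $L$ is
  $1$-Lipschitz, and the Gaussian Poincar\'e inequality gives
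  $\var(L(Y)|\theta)\le3/2$. We also have
  \begin{align}
    \mathbf{E}(L(Y)^4|\theta)\le3\sum_k(\tr(A_k\Sigma_\theta))^2
    \le\frac{27}{4}\sum_kt_k^2\le54V.
  \end{align}
  Thus $\mathbf{E}(L(Y)|\theta)\le(54V)^{1/4}$ and, by the Chebyshev inequality,
  \begin{align}
    \label{StepTwo}
    \Pr(L(Y)>3V^{1/4})\le\frac{3/2}{(3-54^{1/4})^2\sqrt V}\le\frac{18}{\sqrt V}.
  \end{align}

  Third, fix $y$ with $L(y)^4\le81V$. The Hoeffding inequality for the sum
  $\sum_k\theta_k\,y^\top A_ky$ shows that the fraction of vectors $\theta$
  with $y\in C_\theta$ is at most
  $\exp(-(\delta V/2)^2/(162V))=e^{-\delta^2V/648}$. The remaining points $y$
  belong to no $C_\theta$. As in (\ref{Barron}), we infer that
  \begin{align}
    \label{StepThree}
    \Pr\left(\log\frac{p_\theta(Y)}{q(Y)}\le s,\ Y\in C_\theta\right)
    \le e^s\,\mean\int_{C_\theta}q(y)\,dy\le e^{s-\delta^2V/648}.
  \end{align}
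  We take $s=\delta^2V/1000$ and add (\ref{StepOne}), (\ref{StepTwo}), and
  (\ref{StepThree}).
\end{proof}

Lemma \ref{lemCube} alone does not exclude universality, since it applies to
white noise as well. We need one source that is hard at infinitely many sample
lengths. This is where the escaping mass enters: it lets us place the
perturbations for different lengths on disjoint sets.

\begin{proposition}
  \label{propScales}
  Let $\gamma>0$. Suppose that for each $\epsilon>0$ there are arbitrarily
  large $n$ and disjoint $n$-coherent sets $F_1,\dots,F_m$ such that
  \begin{align}
    \label{Scale}
    \sum_k\nu(F_k)\le\epsilon,
    \qquad
    n\sum_k\eta_n(F_k)^2>8\gamma.
  \end{align}
  Then there exist integers $n_1<n_2<\dots$ and a random even function $g$ with
  $|g-1|\le\delta$ such that, for every $R$ and almost every $g$, measure
  $P=P^{g\nu}$ satisfies
  \begin{align}
    \liminf_{j\to\infty}\frac{r_{n_j}(P,R)}{n_j}
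    \ge\frac{\delta^2\gamma}{1000}\quad P\text{-a.s.}
  \end{align}
\end{proposition}
\begin{proof}
  Put $\epsilon_1:=1$. Given $\epsilon_j$, choose $n_j\ge2^j$, larger than the
  previous lengths, and sets $F_{j,k}$ that satisfy (\ref{Scale}) for
  $\epsilon_j$ and $n_j$. Then choose $\epsilon_{j+1}\le\epsilon_j/2$ so small
  that the strict inequality in (\ref{Scale}) survives the deletion of any set
  of $\nu$-measure at most $2\epsilon_{j+1}$. This is possible because $K_{n_j}$
  is bounded. Finally, delete from each $F_{j,k}$ all sets of the later stages.
  The resulting sets, still denoted $F_{j,k}$, are pairwise disjoint. They
  remain $n_j$-coherent and satisfy (\ref{Scale}). By (\ref{Coherent}),
  \begin{align}
    V_j:=\sum_k\|A_{n_j}(F_{j,k})\|^2
    \ge\frac{n_j^2}{8}\sum_k\eta_{n_j}(F_{j,k})^2>\gamma n_j.
  \end{align}

  Let $g:=1+\delta\sum_{j,k}\theta_{j,k}\mathbf{1}_{F_{j,k}}$ with independent
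  fair signs $\theta_{j,k}$, and draw the process from $P=P^{g\nu}$. Fix $j$ and
  condition on the signs of all other stages. By (\ref{Whitening}), Lemma
  \ref{lemCube} applies with $A_k=A_{n_j}(F_{j,k})$ and with $q$ being the
  density of $T_{n_j}(\nu)^{-1/2}X_{1:n_j}$ under $R$. So the probability that
  $r_{n_j}(P,R)\le\delta^2\gamma n_j/1000$ is at most the right hand side of
  (\ref{Cube}) for $V=V_j$. These bounds are summable since $V_j>\gamma2^j$.
  The claim follows by the Borel-Cantelli lemma and the Fubini theorem.
\end{proof}

We can now prove the criterion.

\begin{theorem}
  \label{theoCriterion}
  For every spectral measure $\nu$ and every $0<\delta\le1/2$,
  \begin{align}
    \label{General}
    10^{-5}\delta^2\kappa(\nu)^2\le\rho_\delta(\nu)\le8\delta^2\kappa(\nu).
  \end{align}
  Moreover, the following conditions are equivalent:
  \begin{enumerate}
  \item[(i)] Functions $K_n/n$ are uniformly integrable with respect to $\nu$.
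  \item[(ii)] Some measure is universal for $\GG(\nu)$.
  \item[(iii)] Some measure is strongly universal, or universal in expectation,
    or universal in probability for $\GG_\delta(\nu)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Write $\kappa:=\kappa(\nu)$. Theorem \ref{theoUpper} with
  $[a,b]=[1-\delta,1+\delta]$ gives the upper bound in (\ref{General}). Together
  with the Barron inequality, it also shows that $R^\nu$ is universal for
  $\GG(\nu)$ if $\kappa=0$. Thus (i) implies (ii), which implies (iii).

  Suppose that $\kappa>0$. For each $\epsilon>0$, there are arbitrarily large
  $n$ and symmetric sets $E$ with $\nu(E)\le\epsilon$ and $\eta_n(E)>0.9\kappa$.
  We may assume that $E$ omits $0$ and $\pm\pi$. By Lemma \ref{lemCoherent} for
  $J=(0,\pi)$ and by (\ref{Zeros}), set $E$ splits into $m\le8n$ sets $F_k$ that
  are $n$-coherent. The Cauchy-Schwarz inequality yields
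  \begin{align}
    n\sum_k\eta_n(F_k)^2\ge\frac{n\,\eta_n(E)^2}{m}>\frac{\kappa^2}{10}.
  \end{align}
  Hence Proposition \ref{propScales} applies with $\gamma=\kappa^2/100$. In view
  of (\ref{Fatou}), it gives the lower bound in (\ref{General}) and excludes
  each of the three alternatives in (iii).
\end{proof}

\section{Applications}
\label{secApplications}

In this section, we compute the escaping mass for a wide class of spectral
measures. For this class, we also close the gap between the two bounds in
(\ref{General}).

\subsection{Subexponential prediction error}

\begin{definition}
  A spectral measure is called subexponential if $\sigma_n^{1/n}\to1$.
\end{definition}
\noindent
This is regularity for the whole circle in the sense of Stahl and Totik
\cite{StahlTotik92}.

We will use the Erd\H{o}s-Tur\'an theorem \cite{ErdosTuran50} in the following
form, see \cite[Theorem 2]{Sound19}. Let $p$ be a polynomial of degree $d$ with
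non-zero extreme coefficients $c_0$ and $c_d$. Then the number of its zeros with
argument in an interval $J$ is at most
\begin{align}
  \label{ET}
  d\,\ell(J)+\frac8\pi\sqrt{d\log H},
  \qquad
  H:=\frac{\max_{|z|=1}|p(z)|}{\sqrt{|c_0c_d|}}\ge1.
\end{align}

\begin{lemma}
  \label{lemSubexp}
  If $\nu$ is subexponential then $\eta_n\to\ell$ weakly and
  $Z_n(J)\le n\,\ell(J)+o(n)$ for each open interval $J\subset(0,\pi)$.
\end{lemma}
\noindent
\emph{Remark:} The first claim is known, see \cite{GK02,Simon09}. We include a
short proof.
\begin{proof}
  We recall the Szeg\H{o} recursion \cite{Simon05}. The monic orthogonal
  polynomials $\Phi_k=\sigma_k\varphi_k$ satisfy
  $\Phi_{k+1}=z\Phi_k-\alpha_k\Phi_k^*$, where $\alpha_k$ is real,
  $|\Phi_k^*|=|\Phi_k|$ on the circle, and
  $\sigma_{k+1}^2=(1-\alpha_k^2)\sigma_k^2$. Hence
  $\sum_{k<n}\alpha_k^2\le\log(\sigma_0^2/\sigma_n^2)=o(n)$. By the
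  Cauchy-Schwarz inequality, $s_n:=\sum_{k<n}|\alpha_k|=o(n)$.

  In $L^2(\nu)$, we have
  $\langle z\varphi_k,\varphi_{k+1}\rangle=\sigma_{k+1}/\sigma_k\ge1-\alpha_k^2$.
  So $z\varphi_k-\varphi_{k+1}$ has norm at most $\sqrt2|\alpha_k|$. For
  $r\ge1$, telescoping gives
  \begin{align}
    \left|\int e^{ir\omega}|\varphi_k|^2d\nu\right|
    =|\langle z^r\varphi_k-\varphi_{k+r},\varphi_k\rangle|
    \le\sqrt2\,(s_{k+r}-s_k).
  \end{align}
  Thus $|\int e^{ir\omega}d\eta_n|\le\sqrt2\,r\,s_{n+r}/n\to0$, which proves the
  first claim.

  The recursion also gives $|\varphi_k|\le e^{s_k}/\sigma_k$ on the circle, so
  $\max K_n\le e^{o(n)}$. Let $p$ be the polynomial (\ref{Polynomial}) for
  $a=T_n(\nu)^{-1/2}\xi$. Then
  $|p(e^{i\omega})|=|\langle\xi,w_n(\omega)\rangle|\le|\xi|\sqrt{K_n(\omega)}$.
  Both extreme coefficients of $p$ have modulus at least $|a_n|/\sqrt2$, where
  $a_n$ is centered normal with variance $(T_n(\nu)^{-1})_{nn}\ge\sigma_0^{-2}$.
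  Hence
  \begin{align}
    \mean\log H\le\tfrac12\log(n\max K_n)+O(1)=o(n).
  \end{align}
  The second claim follows by (\ref{ET}) and the Jensen inequality.
\end{proof}

\subsection{The order of the minimax redundancy}

We also need the bound of M\'at\'e and Nevai \cite{MateNevai80}, see
\cite[Proposition 3.2]{Simon09}. For every finite measure on the circle,
\begin{align}
  \label{MN}
  \liminf_{n\to\infty}\frac{f(\omega)K_n(\omega)}{n}\ge1
  \quad\text{for $\ell$-almost all $\omega$ with $f(\omega)>0$.}
\end{align}

\begin{theorem}
  \label{theoSubexp}
  Every spectral measure satisfies $\kappa(\nu)\le\zeta(\nu)$. If $\nu$ is
  subexponential then $\kappa(\nu)=\zeta(\nu)$ and, for $0<\delta\le1/2$,
  \begin{align}
    \label{Sharp}
    10^{-5}\delta^2\zeta(\nu)\le\rho_\delta(\nu)\le8\delta^2\zeta(\nu).
  \end{align}
  In particular, for a subexponential $\nu$, class $\GG(\nu)$ has a universal
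  density if and only if $f>0$ holds $\ell$-almost everywhere.
\end{theorem}
\begin{proof}
  Write $\zeta:=\zeta(\nu)$ and $W:=\{f>0\}$. By (\ref{MN}) and the dominated
  convergence, $d_n:=\int_W[1-fK_n/n]_+\,d\ell\to0$. For each Borel set $E$,
  \begin{align}
    \eta_n(E)\le1-\int_{W\setminus E}\frac{fK_n}{n}\,d\ell
    \le\zeta+\ell(W\cap E)+d_n.
  \end{align}
  The restriction of $\ell$ to $W$ is absolutely continuous with respect to
  $\nu$. So $\ell(W\cap E)\to0$ uniformly as $\nu(E)\to0$. Hence
  $\kappa(\nu)\le\zeta$, and the upper bound in (\ref{Sharp}) follows from
  (\ref{General}).

  Now let $\nu$ be subexponential with $\zeta>0$. Fix $\epsilon>0$ and
  $1/2\le c<1$. Removing an $\ell$-null carrier of $\nu_s$ from
  $\{f=0\}\cap(0,\pi)$, we obtain a $\nu$-null set of $\ell$-measure $\zeta/2$.
  Cover it by an open subset of $(0,\pi)$ of $\nu$-measure at most
  $\epsilon/2$. We can select finitely many components $J_i$ of this open set so
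  that $E:=\bigcup_i(J_i\cup(-J_i))$ satisfies
  \begin{align}
    \nu(E)\le\epsilon,\qquad\ell(E)\ge c\,\zeta.
  \end{align}
  By Lemma \ref{lemSubexp}, $\eta_n(E)\to\ell(E)$. Since $\epsilon$ and $c$ are
  arbitrary, $\kappa(\nu)\ge\zeta$.

  Moreover, by Lemmas \ref{lemCoherent} and \ref{lemSubexp}, set $E$ splits into
  $m\le4n\,\ell(E)+o(n)$ sets $F_k$ that are $n$-coherent. Therefore
  \begin{align}
    n\sum_k\eta_n(F_k)^2\ge\frac{n\,\eta_n(E)^2}{m}
    \ge\frac{\ell(E)}{4}-o(1)\ge\frac\zeta8-o(1).
  \end{align}
  So Proposition \ref{propScales} applies with $\gamma=\zeta/100$, and
  (\ref{Fatou}) gives the lower bound in (\ref{Sharp}). The last claim follows
  by Theorem \ref{theoCriterion}.
\end{proof}

\section{Examples}
\label{secExamples}

In this section, we exhibit deterministic processes on both sides of the
boundary.

\subsection{Spectra with a universal density}

\begin{example}[a deep zero]
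  Let $d\nu=e^{-1/|\omega|}d\ell$, a spectrum of the kind studied in
  \cite{Rosenblatt57}. Every process in $\GG(\nu)$ has entropy rate $-\infty$.
  Nevertheless $\zeta(\nu)=0$, so $R^\nu$ is universal for $\GG(\nu)$.
\end{example}

A spectral gap need not be an obstacle either. The next statement shows that
the equality $\kappa=\zeta$ can fail without the assumption of
subexponentiality.

\begin{proposition}
  Let $\nu$ be the restriction of $\ell$ to $[-c,c]$, where $0<c<\pi$. Then
  $R^\nu$ is universal for $\GG(\nu)$.
\end{proposition}
\begin{proof}
  Value $K_n(\omega)$ is the maximum of $|p(e^{i\omega})|^2$ over polynomials of
  degree less than $n$ with unit norm in $L^2(\nu)$. It grows with $n$, so it
  suffices to bound it for $n=2m+1$. Put
  $s:=\sin(\omega/2)/\sin(c/2)\in[-1,1]$. Each trigonometric polynomial of
  degree at most $m$ equals $q_0(s)+\cos(\omega/2)q_1(s)$, where $q_0$ is an
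  even and $q_1$ is an odd polynomial, both of degree less than $n$. The two
  terms are orthogonal in $L^2(\nu)$. Functions $\cos(\omega/2)$ and
  $ds/d\omega$ are bounded away from zero and infinity on $[-c,c]$.

  The squares of the orthonormal Legendre polynomials are at most
  $(1-s^2)^{-1/2}$ \cite[Theorem 7.3.3]{Szego75}. Hence
  $|q_i(s)|^2\le n(1-s^2)^{-1/2}\int_{-1}^1|q_i|^2$. It follows that
  $K_n(\omega)/n\le C(1-s^2)^{-1/2}$, where $C$ depends only on $c$. This
  majorant is $\nu$-integrable, so $\kappa(\nu)=0$ and Theorem \ref{theoUpper}
  applies.
\end{proof}

\subsection{Spectra without a universal density}

If a symmetric measure of total mass $v$ is invariant under the rotation by
$2\pi/N$, then its matrix $T_n$ equals $vI$ for $n\le N$. This is a familiar
way of making the prediction error decay slowly, cf.\ \cite{BKS20}. We use it
to show that the linear growth of the block entropy assumed in
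\cite{Debowski23} is the exact limit.

\begin{proposition}
  \label{propSlow}
  Let $\psi(n)\to\infty$. There is a symmetric open set $U$ such that, for
  $d\nu=\mathbf{1}_U\,d\ell$ and every $0<\delta\le1/2$:
  \begin{enumerate}
  \item[(i)] every $P\in\GG_\delta(\nu)$ is mixing and has
    $h_\lambda(n)\ge-n\psi(n)$ for large $n$;
  \item[(ii)] $\rho_\delta(\nu)\ge10^{-5}\delta^2/2$, and no measure is
    universal for $\GG_\delta(\nu)$ in any of the three senses.
  \end{enumerate}
\end{proposition}
\noindent
\emph{Remark:} The block entropy with respect to a normal reference measure
differs from $h_\lambda(n)$ by $O(n)$.
\begin{proof}
  For $j\ge2$, choose increasing integers $N_j\ge2^j$ such that $\psi(n)\ge j+1$
  for all $n>N_j$. Put
  \begin{align}
    U_j:=\{\omega:\dist(N_j\omega,2\pi\mathbb{Z})<\pi2^{-j}\},
    \qquad
    U:=\bigcup_{j\ge2}U_j.
  \end{align}
  Then $\ell(U_j)=2^{-j}$, so $\zeta(\nu)\ge1/2$. Let $N_{j-1}<n\le N_j$ with
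  $j\ge3$. Since $U_j$ is invariant under the rotation by $2\pi/N_j$, we have
  $T_n(\nu)\ge2^{-j}I$. Hence $\sigma_{n-1}^2\ge2^{-j}>1/(2n)$, so $\nu$ is
  subexponential. Thus (ii) follows by Theorems \ref{theoCriterion} and
  \ref{theoSubexp}. For $g\ge1/2$, we have $T_n(g\nu)\ge2^{-j-1}I$, whence
  $h_\lambda(n)\ge-nj\ge-n\psi(n)$. Mixing holds because $g\nu\ll\ell$.
\end{proof}

\begin{example}[a Riesz product]
  Let $\nu$ be the Riesz product $\prod_{j\ge0}(1+\frac12\cos4^j\omega)$, which
  is singular and non-atomic \cite[Section V.7]{Zygmund59}. Its first $k$
  factors are at least $1/2$ each. The remaining ones form a probability measure
  invariant under the rotation by $2\pi/4^k$. So $T_n(\nu)\ge2^{-k}I$ for
  $n\le4^k$, and $\nu$ is subexponential with $\zeta(\nu)=1$. Thus
  $\rho_\delta(\nu)\ge10^{-5}\delta^2$. By Lemma \ref{lemPair}, the choice
  $R=P^\nu$ has redundancy rate at most $2\delta^2$. In the worst case,
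  learning from the data therefore gains at most an absolute constant factor.
\end{example}

The lower bounds obtained so far hold along a subsequence, and we have not
claimed that $D(P_n\|M_n)/n$ converges for $M=P^\nu$. The last example shows
that the redundancy can be linear at all large sample lengths, for sources that
have a common relative entropy rate and the asymptotic equipartition property.

\begin{proposition}
  Let $E_l:=\{\omega:1/(l+1)<|\omega|<1/l\}$ and
  $g:=1+\delta\sum_{l\ge1}\theta_l\mathbf{1}_{E_l}$, where $\theta_l$ are
  independent fair signs. There is a spectral measure $\nu$ such that, for every
  $R$ and almost every $g$, measures $P=P^{g\nu}$ and $M=P^\nu$ satisfy
  \begin{align}
    \label{Rate}
    \lim_{n\to\infty}\frac{r_n(P,M)}{n}
    =\lim_{n\to\infty}\frac{D(P_n\|M_n)}{n}
    &=-\frac14\log(1-\delta^2)\quad P\text{-a.s.},
    \\
    \label{AllLengths}
    \liminf_{n\to\infty}\frac{D(P_n\|R_n)}{n}&\ge\frac{\delta^2}{1000}.
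  \end{align}
\end{proposition}
\begin{proof}
  We build $\nu$ in stages. At stage $m$, we have $m$ disjoint closed intervals
  $J_1,\dots,J_m\subset(0,\pi)$, each inside some $E_l$, positive masses
  $v_1,\dots,v_m$, and a tolerance $\epsilon_m>0$. Write $F_i:=J_i\cup(-J_i)$. We
  call a symmetric measure $m$-admissible if it gives mass $v_i$ to each $J_i$
  and mass at most $\epsilon_m$ to the complement of $\bigcup_iF_i$.

  We start with one interval in $E_1$. If $m$ is a perfect square, we pass to
  stage $m+1$ by replacing an oldest interval with two new disjoint
  subintervals, each of half the mass. Otherwise, we add an interval in the
  first unused set $E_l$, with mass $2^{-m-2}\min_{k\le m}\epsilon_k$.

  Each stage $m$ is completed as follows. Let $\nu_m$ have atoms of mass $v_i$
  at $\pm\omega_i$, where $\omega_i$ is the center of $J_i$. There are $2m$
  atoms, so $T_{2m}(\nu_m)$ is invertible. For $\nu_m$, the $2m$ vectors
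  $\sqrt{v_i}\,w_{2m}(\pm\omega_i)$ have outer products that sum to $I$, so they
  are orthonormal. Thus matrices $A_{2m}(F_i)$ computed for $\nu_m$ are
  mutually orthogonal projections $\Pi_i$ of rank two. By continuity, we can
  shrink the intervals around their centers to positive lengths below $1/m$ and
  choose $\epsilon_m$ so that every $m$-admissible measure satisfies
  \begin{align}
    \label{Projections}
    \|A_{2m}(F_i)-\Pi_i\|\le m^{-2},\qquad i=1,\dots,m.
  \end{align}
  Measures $\nu_m$ converge weakly to a measure $\nu$ that is $m$-admissible for
  all $m$. It is non-atomic because every interval is eventually split, and so
  are all its descendants.

  At stage $m$, at most $\sqrt m$ splits have occurred. So the used sets are
  $E_1,\dots,E_L$ with $m-\sqrt m\le L\le m$, and all but at most $2\sqrt m$
  intervals are alone in their sets $E_l$. By (\ref{Projections}), the
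  eigenvalues of $A_{2m}(g)$ are the values of $g$ on $J_1,\dots,J_m$, each
  taken twice, up to errors $O(1/m)$. Hence
  \begin{align}
    D(P_{2m}\|M_{2m})
    =\sum_{l=1}^m[\delta\theta_l-\log(1+\delta\theta_l)]+O(\sqrt m).
  \end{align}
  The strong law of large numbers, the monotonicity of the divergence in $n$,
  and Lemma \ref{lemPair} now give (\ref{Rate}).

  For large $m$, Lemma \ref{lemCube} applies to matrices $A_{2m}(F_i)$ of the
  intervals that are alone, conditionally on the other signs. By
  (\ref{Projections}), we have $V=(2+o(1))m$. The bound (\ref{Cube}) is
  $O(m^{-1/2})$, which is summable along $m=j^3$. By the Borel-Cantelli lemma
  and (\ref{Fatou}), inequality (\ref{AllLengths}) holds along $n_j=2j^3$. It
  extends to all $n$ because $D(P_n\|R_n)$ is non-decreasing and
  $n_{j+1}/n_j\to1$.
\end{proof}

\section{Conclusion}
\label{secConclusion}

We have determined when a Gaussian spectrum known up to a bounded factor admits
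a universal density. A finite entropy rate is not necessary for this. However,
no superlinear bound on the block entropy is sufficient, and neither is a linear
divergence from a mixing Gaussian reference process. What decides is the uniform
integrability of the normalized Christoffel-Darboux kernels.

Two problems remain open. First, for spectral measures that are not
subexponential, we only know that $\rho_\delta(\nu)/\delta^2$ lies between
constant multiples of $\kappa(\nu)^2$ and $\kappa(\nu)$. Second, our positive
results concern only the Gaussian class $\GG(\nu)$. For the class of all
stationary ergodic processes that satisfy (\ref{Linear}) with $M=P^\nu$,
condition $\kappa(\nu)=0$ is necessary by Theorem \ref{theoCriterion}. We do not
know which deterministic Gaussian reference processes admit a universal density
for this larger class.

\end{document}
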